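# On the Failure of Generic Regularity for Polynomial and Isoperimetric Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a polynomial map $g:\ell^2\to\mathbb R^2$ such that, for a set of vectors $\alpha$ of positive area, the problem of minimizing $\|x\|^2$ subject to $g(x)=\alpha$ has a unique solution and no Lagrange multiplier. The same happens for an isoperimetric problem with one unknown function, two constraints and $C^\infty$ integrands. On a separable Banach space, with a $C^1$ objective, it cannot happen for one $C^1$ equality constraint, nor for finitely many quadratic ones.

## 1 Introduction

This paper asks how often a constrained extremum problem with finite dimensional image can be without Lagrange multipliers. Let $B$ be a Banach space, and let $f:B\to\mathbb R$ and $g:B\to\mathbb R^p$ be of class $C^1$. For $\alpha\in\mathbb R^p$ we consider

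$$\min f(x),\quad\text{s.t.}\quad g(x)=\alpha,\ x\in B. \tag{1}$$

A local solution $\bar x$ is *regular* if $f'(\bar x)=\langle\lambda,g'(\bar x)\rangle$ for some $\lambda\in\mathbb R^p$, so that the John multiplier of the objective can be taken equal to 1. The *exceptional set* consists of those $\alpha$ for which (1) has a local solution that is not regular.

Working in the image space [8], Moldovan and Pellegrini [13] gave a necessary and sufficient condition for regularity and compared it with calmness and metric regularity. They point out that only the image has to be finite dimensional, so that isoperimetric problems are covered. Their condition refers to the unknown solution. One would therefore like to know whether it holds automatically for almost every $\alpha$.

There are good reasons to expect so. For smooth data in finite dimension it follows from Sard's theorem; see Spingarn and Rockafellar [15]. Clarke [7] proved that problems with inequality constraints only are calm for almost every right-hand side with finite optimal value, whatever the dimension of $B$. For more general constraints, Burke [6] obtained calmness on a dense set.

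Sard's theorem itself fails in infinite dimension, as shown by Kupka [9] for a cubic polynomial and by Bates [5] for smooth maps of rank at most one. Lerario, Rizzi and Tiberio [10] analyse this failure for polynomial maps on Hilbert spaces. These results do not decide our question, because a critical point need not be a minimizer, and a critical minimizer may still be regular. The same distinction appears in sub-Riemannian geometry. There the Sard conjecture has been disproved [11, 16], but the example of [11] retains the Sard property for minimizers, by a theorem of Rifford [14].

We show that the answer is negative already for the problem of least norm under two polynomial constraints. In Section 2 we construct a Hölder function on the plane which, from almost every point of a square, decreases at an infinite rate along a polynomial arc. In Section 3 this function becomes the optimal value, up to a constant and on a large set, of a polynomial problem. This gives our main result, Theorem 3.1: the set of $\alpha$ for which the solution is unique and not regular can fill any fraction less than one of a square. In Section 4 a different construction gives the same conclusion for a classical isoperimetric problem with smooth integrands. Section 5 shows that, on a separable space, neither a single constraint nor quadratic constraints would suffice. Section 6 compares the results with calmness, metric regularity and well-posedness.

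The following notation is used throughout:

- $|A|$ is the Lebesgue measure of a set $A$, and $d(x;A)$ is the distance from $x$ to $A$;
- $\{t\}$ is the fractional part of the real number $t$;
- $C$ is a positive constant which may change from line to line;
- a *polynomial* on a Banach space is a finite sum of diagonals of continuous multilinear maps;
- a polynomial on $\ell^2$ is *approximable* if it is the limit, uniformly on bounded sets, of polynomials of bounded degree, each depending on finitely many coordinates.

Since the degrees are bounded, the derivatives of the approximating polynomials also converge uniformly on bounded sets. Hence an approximable polynomial and its derivative take weakly convergent sequences to norm convergent ones. Sums and products of approximable polynomials are approximable.

## 2 A function which decreases along polynomial arcs

For $\alpha\in\mathbb R^2$, $\xi\in\mathbb R^d$ and $a\in\mathbb R$, set

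$$\operatorname{arc}(\alpha,\xi;a):=\Big(\alpha_1+a,\ \alpha_2+\sum_{i=1}^d\xi_ia^i\Big).$$

**Theorem 2.1.** There exist an integer $d$, a number $\kappa\in(0,1]$, a function $V:\mathbb R^2\to\mathbb R$ which is $\kappa$-Hölder on bounded sets, and a Borel map $\xi:(0,1)^2\to\mathbb R^d$, such that for almost every $\alpha\in(0,1)^2$

$$\mu(\alpha):=\inf_{0<a\le2}\ \frac{V(\alpha)-V(\operatorname{arc}(\alpha,\xi(\alpha);a))}{a^{1/3}}>0. \tag{2}$$

Like the classical nowhere differentiable functions, $V$ is built from bumps at all scales. Each bump digs a thin valley, and at each scale the arc is bent towards the bottom of the valley. A polynomial of high degree can make this bend steep at first without overshooting later.

**Proof.** Put $\delta:=10^{-3}$, $R:=2d$ and $\Lambda:=\delta^4d/320$. Fix $d$ so large that

$$\Lambda^{9/10}\ge2R^{3/4}. \tag{3}$$

In particular $1\le\Lambda<R$ and $\delta^4d\ge320$. An integer $M\ge10^3$, depending on $d$, will be fixed in part (C). We shall use the following consequence of Taylor's formula and the equivalence of norms. If $q$ is a polynomial of degree at most $d$ and $J\subseteq I$ are bounded intervals, then

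$$\sup_I\big(|q|+|I|\,|q'|\big)\le C_d\,(|I|/|J|)^d\sup_J|q|. \tag{4}$$

The argument has five parts.

**(A) Cells.** A *cell* is a set

$$Q=\{(t,y):\ t\in I,\ |y-b(t)|<w(t)\},$$

where $I=(l,r)$ has length $L$, the polynomials $b,w$ have degree at most $d$, and $w>0$, $L|w'|\le w$ on $[l,r]$. If $H$ is the minimum of $w$ on $[l,r]$, then $H\le w\le3H$ there.

Divide $I$ into $R$ equal intervals. For one of them, $I'=(l',l'+L/R)$, and for $u\in[-1,1]$, set

$$\sigma(t):=\frac H4\Big[1-\Big(1-\frac{t-l'}L\Big)^d\Big],\qquad \gamma_u:=b+uw-u(1-u^2)\sigma .$$

Using Bernoulli's inequality for the last estimate, we have

$$0\le\sigma\le\frac H4\ \text{ and }\ 0\le L\sigma'\le\frac{dH}4\ \text{ on }[l',r],\qquad L\sigma'\ge\frac{dH}8\ \text{ on }I'. \tag{5}$$

Thus $\gamma_{\pm1}=b\pm w$, and $\partial_u\gamma_u=w-(1-3u^2)\sigma$ lies between $w/2$ and $3w/2$ on $I'$.

The *children* of $Q$ are the regions over the intervals $I'$ which lie strictly between $\gamma_u$ and $\gamma_{u+2/M}$, for $u=-1+2i/M$, $0\le i<M$. They partition $Q$ up to a null set. The half-height of a child is $\tilde w=(w-\chi\sigma)/M$, with a constant $|\chi|\le2$. Therefore, on the closure of $I'$,

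$$\frac w{2M}\le\tilde w\le\frac{3w}{2M},\qquad \frac LR|\tilde w'|\le\frac{(1+d/2)\,w}{RM}\le\tilde w. \tag{6}$$

So every child is a cell, and its area is at most $5|Q|/(RM)$.

Call the child $(I',u)$ *good* if $I'$ has distance at least $\delta L$ from both ends of $I$ and $\delta\le|u|\le1-\delta$. Otherwise call it *bad*. Among the $RM$ children, the proportion of bad ones is at most $4\delta+2/R+3/M\le1/100$. Hence

$$\text{the bad children of }Q\text{ have total area at most }|Q|/20. \tag{7}$$

Starting from the square $(0,1)^2$, with $b=w=1/2$, we obtain cells of generations $k=0,1,2,\dots$

**(B) The function.** For $(t,y)\in Q$ put

$$\psi_Q(t,y):=\frac{(t-l)(r-t)}L\Big[1-\Big(\frac{y-b(t)}{w(t)}\Big)^2\Big],$$

and put $\psi_Q:=0$ outside $Q$. This function is continuous and nonnegative. Give the square the weight $1$. If $Q$ has weight $A_Q$, give its good children the weight $\Lambda A_Q$ and its bad children the weight $A_Q/2$. Define

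$$V(t,y):=-8t-\sum_QA_Q\psi_Q(t,y).$$

The contribution $\Psi_k$ of generation $k$ to the sum is bounded by $(\Lambda/R)^k$. In a cell of that generation $w\ge(2M)^{-k}/2$, while $|b'|,|w'|\le C_dR^k$ by (4). So $\Psi_k$ has Lipschitz constant at most $C^{k+1}$, and

$$|\Psi_k(z)-\Psi_k(\tilde z)|\le(\Lambda/R)^{k(1-\kappa)}C^{(k+1)\kappa}|z-\tilde z|^\kappa .$$

For small $\kappa>0$ these bounds are summable, which proves the Hölder property.

**(C) The arcs.** Almost every $\alpha\in(0,1)^2$ lies in a cell $Q_k$ of each generation $k$. We attach the index $k$ to all the data of $Q_k$. By construction $|b_{k+1}-b_k|\le3H_k$ on $I_{k+1}$, and $H_{k+1}\le5H_k/M$ by (6). If $M>5R^d$, then (4) shows that $b_k$ converges to a polynomial $c$ of degree at most $d$. Moreover $c(\alpha_1)=\alpha_2$, since $|b_k(\alpha_1)-\alpha_2|\le 3H_k$. Define $\xi(\alpha)$ by

$$\operatorname{arc}(\alpha,\xi(\alpha);a)=(\alpha_1+a,\ c(\alpha_1+a)),$$

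and put $\xi:=0$ on the remaining null set. The map $\xi$ is Borel.

Let $Q_{k+1}$ be the child $(I',u)$ of $Q_k$. Then $c-\gamma_u=w_{k+1}+\sum_{i>k}(b_{i+1}-b_i)$, and (4) gives

$$\sup_{I_k}\big(|c-\gamma_u|+L_k|c'-\gamma_u'|\big)\le6C_dR^dH_k\sum_{n\ge1}(5R^d/M)^n .$$

Fix $M$ so large that the right-hand side is at most $H_k/(2d)$. Then $e:=(c-\gamma_u)/w_k$ satisfies

$$|e|+L_k|e'|\le1/d\quad\text{on }I_k. \tag{8}$$

**(D) One bump along the arc.** Set $\psi_k(t):=\psi_{Q_k}(t,c(t))$, a Lipschitz function. We claim that, almost everywhere,

$$\psi_k'\ge-3\ \text{ on }(\alpha_1,r_k),\qquad \psi_k'\ge8\Lambda\ \text{ on }I_{k+1}\ \text{ if }Q_{k+1}\text{ is good}. \tag{9}$$

We drop the index $k$ from the data of $Q_k$, and work on $[l',r]$, which contains $(\alpha_1,r_k)$. With $\tau:=\sigma/w$ we have

$$U:=\frac{c-b}w=u-u(1-u^2)\tau+e .$$

By (5), $0\le\tau\le1/4$ and $-1/4\le L\tau'\le d$. On $I'$ we also have $L\tau'\ge d/24-1/4$. By (8),

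$$L\,UU'\le-u^2(1-u^2)\big(1-(1-u^2)\tau\big)L\tau'+2 .$$

Hence $LUU'\le3$ on $[l',r]$. For a good child $u^2(1-u^2)\ge\delta^3$, so that $LUU'\le3-\delta^3d/32<0$ on $I'$.

Let $m(t):=(t-l)(r-t)/L$; then $0\le m\le L/4$ and $|m'|\le1$. Almost everywhere on $\{|U|\ge1\}$ we have $\psi_k'=0$. On $\{|U|<1\}$ we have

$$\psi_k'=m'(1-U^2)-2mUU'\ge-1-\tfrac32 .$$

For a good child, $|U|\le1-\delta+1/d<1$ and $m\ge\delta L/2$ on $I'$. There we obtain $\psi_k'\ge-1+\delta(\delta^3d/32-3)\ge10\Lambda-2\ge8\Lambda$. This proves (9).

**(E) Summation.** Set $W(t):=8t+\sum_kA_k\psi_k(t)$. All bumps are nonnegative, and $\alpha$ belongs to no cell other than the $Q_k$. Consequently

$$V(t,c(t))\le-W(t),\quad\text{with equality at }t=\alpha_1. \tag{10}$$

The function $W$ is continuous. Since $r_k\downarrow\alpha_1$, on $(\alpha_1,\infty)$ it is locally a finite sum of Lipschitz functions.

Put $\beta_k:=8\Lambda$ if $Q_{k+1}$ is good, and $\beta_k:=-3$ otherwise. By induction on $j$,

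$$8+\sum_{k<j}A_k\beta_k\ge8A_j .$$

Indeed, a good step adds $8A_{j+1}$ to the left-hand side, and a bad step leaves at least $5A_j\ge8A_{j+1}$. For $r_{j+1}<t<r_j$ we have $t\in I_{k+1}$ for all $k<j$, and $\psi_k(t)=0$ for all $k>j$. Thus (9) gives

$$W'\ge8A_j-3A_j\ge A_j\quad\text{a.e. on }(r_{j+1},r_j). \tag{11}$$

For $t>r_0=1$ we have $W'=8$.

Let $N_k(\alpha)$ be the number of bad cells among $Q_1,\dots,Q_k$. By (7), $\int2^{N_k}\,d\alpha\le(21/20)^k$. So the set where $N_k\ge k/10$ has area at most $(21/20)^k2^{-k/10}$, and these numbers are summable. The set where $r_k-\alpha_1<R^{-9k/8}$ has area at most $R^{-k/8}$. By the Borel–Cantelli Lemma and (3), for almost every $\alpha$ there is $\eta>0$ with

$$A_k\ge\eta R^{3k/4},\qquad r_k-\alpha_1\ge\eta R^{-9k/8}\qquad\text{for all }k.$$

If $r_{j+1}<\alpha_1+a\le r_j$, then $a\ge\eta R^{-9(j+1)/8}$. Applying (11) for all indices from $j$ on, we get

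$$W(\alpha_1+a)-W(\alpha_1)\ge\eta R^{3j/4}a\ge\eta^{5/3}R^{-3/4}a^{1/3}.$$

If $\alpha_1+a>1$, the same increment is at least $W(1)-W(\alpha_1)>0$. In view of (10), this proves (2). $\square$

## 3 A polynomial problem without multipliers

We now consider the problem of least norm

$$\min\|x\|^2,\quad\text{s.t.}\quad g(x)=\alpha,\ x\in\ell^2. \tag{12}$$

**Theorem 3.1.** There is an integer $D$ with the following property. For every $\varepsilon\in(0,1)$ there exist an approximable polynomial $g:\ell^2\to\mathbb R^2$ of degree at most $D$ and a compact set $K\subset(0,1)^2$ with $|K|>1-\varepsilon$, such that:

(i) problem (12) has a solution for every $\alpha\in\mathbb R^2$, and for some positive integer $n$

$$d\big(x;g^{-1}(\alpha)\big)\le C\,|g(x)-\alpha|^{1/n},\qquad\forall x\in\ell^2,\ \forall\alpha\in\mathbb R^2; \tag{13}$$

(ii) for every $\alpha\in K$ the solution $x_\alpha$ is unique, $x_\alpha\ne0$ and $g'(x_\alpha)=0$. In particular, $x_\alpha$ is not regular.

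The proof needs a lemma which represents a compact set by critical points of a polynomial. Storing digits in critical points is Kupka's device [9]. Here we also need the global estimates (14) and (15).

**Lemma 3.1.** Let $\Gamma\ne\emptyset$ be a compact subset of a cube of $\mathbb R^q$ which meets the boundary of none of its dyadic subcubes, and let $N\ge1$ be an integer. There exist $\rho>0$ and approximable polynomials $F:\ell^2\to\mathbb R^q$ and $P:\ell^2\to[0,\infty)$, of degrees at most $4N-1$ and $4$, with the following properties. The map $F$ is a bijection of $Z:=P^{-1}(0)$ onto $\Gamma$. On $Z$ we have $F'=0$ and $\|x\|=\rho$. For all $x\in\ell^2$,

$$d(F(x);\Gamma)\le C\,P(x)^N, \tag{14}$$

$$\|x\|^2\ge\rho^2-C\,P(x)^{1/3}. \tag{15}$$

**Proof.** Let $\mathcal N_k$ be the family of dyadic subcubes of generation $k$ which meet $\Gamma$. These cubes form a tree, in which each node has between $1$ and $2^q$ children. The infinite branches correspond bijectively to the points of $\Gamma$. Let $v_0$ be the centre of the root. For $\nu\in\mathcal N_k$, $k\ge1$, let $v_\nu$ be the centre of $\nu$ minus the centre of its parent, so that $|v_\nu|\le C2^{-k}$.

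Index the coordinates of $\ell^2$ by the nodes other than the root. Put $r_k:=2^{-k/(10N)}$ and $y_\nu:=x_\nu/r_k$ for $\nu\in\mathcal N_k$, with $y_\nu:=1$ at the root. Let $\varphi$ be the polynomial with $\varphi(0)=0$ and $\varphi(1)=1$ whose derivative is a multiple of $(y(1-y))^{2N-1}$. Define $P_0:=0$ and, for $k\ge1$,

$$P_k:=\sum_{\nu\in\mathcal N_k}y_\nu^2(1-y_\nu)^2+\sum_{\nu\in\mathcal N_{k-1}}\Big(y_\nu-\sum_{\nu'\text{ child of }\nu}y_{\nu'}\Big)^2 .$$

Then set

$$P:=\sum_{k\ge1}r_k^5P_k,\qquad F:=v_0+\sum_{k\ge1}\sum_{\nu\in\mathcal N_k}\varphi(y_\nu)\,v_\nu,\qquad\rho^2:=\sum_{k\ge1}r_k^2 .$$

On a bounded set, the $k$-th terms of the series for $P$ and $F$ are $O(r_k)$ and $O(2^{-k}r_k^{-4N})=O(2^{-3k/5})$ respectively. So $P$ and $F$ are approximable. We have $P(x)=0$ exactly when $y$ is the indicator of an infinite branch. This gives the assertions concerning $Z$.

Now fix any $x$, and put $\pi_k:=P(x)/r_k^5$, so that $P_k\le\pi_k$. Let $e_\nu$ be a point of $\{0,1\}$ nearest to $y_\nu$. Then

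$$|y_\nu-e_\nu|\le2|y_\nu(1-y_\nu)|,\qquad|\varphi(y_\nu)-e_\nu|\le C|y_\nu(1-y_\nu)|^{2N}. \tag{16}$$

The defects $\Delta_\nu:=e_\nu-\sum_{\nu'\text{ child of }\nu}e_{\nu'}$ are integers. Hence, by (16),

$$\sum_{\nu\in\mathcal N_{k-1}}|\Delta_\nu|\le\sum_{\nu\in\mathcal N_{k-1}}\Delta_\nu^2\le C(P_{k-1}+P_k)\le C\pi_k . \tag{17}$$

Since $\pi_k$ is a geometric sequence with ratio greater than one, summation of (17) gives $\sum_{\nu\in\mathcal N_k}e_\nu\le1+C\pi_k$.

Let $k_0\le\infty$ be the first $k$ for which the left-hand side of (17) is not zero. Then $\pi_k\ge1/C$ for $k\ge k_0$. On the generations $k<k_0$, the vector $e$ is the indicator of a branch. If this branch is finite, extend it to an infinite one. Denote the infinite branch by $(\nu_k)$ and the corresponding point of $\Gamma$ by $z$. By (16),

$$|F(x)-z|\le C\sum_{k\ge1}2^{-k}P_k^N+C\sum_{k\ge k_0}2^{-k}(1+\pi_k)\le C\sum_{k\ge1}2^{-k}\pi_k^N=C\,P(x)^N\sum_{k\ge1}2^{-k/2}.$$

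This proves (14).

For $k<k_0$ we have $1-y_{\nu_k}^2\le\min(1,4P_k^{1/2})\le4\pi_k^{1/3}$. For $k\ge k_0$ we have $1-y_{\nu_k}^2\le1\le C\pi_k^{1/3}$. Therefore

$$\rho^2-\|x\|^2\le\sum_{k\ge1}r_k^2(1-y_{\nu_k}^2)\le C\,P(x)^{1/3}\sum_{k\ge1}r_k^{1/3},$$

which proves (15). $\square$

**Proof of Theorem 3.1.** Take $d,\kappa,V,\xi$ from Theorem 2.1. After adding a constant we may assume $V\ge1$ on $[0,1]^2$. Fix an integer $N\ge1/\kappa$, put $n:=2N+1$, and set

$$\Phi(\alpha):=\big(\alpha,\ \xi(\alpha),\ \sqrt{V(\alpha)}\big)\in\mathbb R^2\times\mathbb R^d\times\mathbb R .$$

The function $\mu$ in (2) is Borel, since the infimum may be taken over rational $a$. By Lusin's Theorem there is a compact $K\subset(0,1)^2$ with $|K|>1-\varepsilon$ on which $\Phi$ is continuous and $\mu\ge\mu_0>0$.

Only countably many hyperplanes orthogonal to a coordinate axis have a preimage of positive area under $\Phi$. We may thus enclose $\Phi(K)$ in a cube whose dyadic hyperplanes all have null preimages. After shrinking $K$ slightly, Lemma 3.1 applies to $\Gamma=\Phi(K)$. Write $F=(F^1,F^2,F^3)$ according to the three factors above.

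We work in the Hilbert space $\ell^2\times\mathbb R\times\mathbb R^2\cong\ell^2$, with points $(x,z,s)$. For a large number $T$, define

$$S:=P(x)+\big(z-F^3(x)\big)^2,\qquad a:=T\,(S+S^N),$$

$$g(x,z,s):=\operatorname{arc}\big(F^1(x),F^2(x);a\big)+T^{-1}(s_1^n,s_2^n). \tag{18}$$

This is an approximable polynomial, whose degree is bounded in terms of $d$ and $N$ only.

(i) Since $n$ is odd, $|t-\tilde t|\le2|t^n-\tilde t^n|^{1/n}$ for all real $t,\tilde t$. By changing $s$ alone, we see that $g$ is onto and satisfies (13). Solutions exist because $g$ is weakly sequentially continuous.

(ii) Let $\alpha\in K$, and let $\hat x\in Z$ be the point with $F(\hat x)=\Phi(\alpha)$. Then $x_\alpha:=(\hat x,\sqrt{V(\alpha)},0)$ is feasible, and $\|x_\alpha\|^2=\rho^2+V(\alpha)>0$. The nonnegative function $S$ vanishes at $x_\alpha$, and hence so does its derivative. Since also $F'(\hat x)=0$ and $n\ge3$, we get $g'(x_\alpha)=0$.

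It remains to prove that $(x,z,s)=x_\alpha$ whenever

$$g(x,z,s)=\alpha,\qquad\|x\|^2+z^2+|s|^2\le\rho^2+V(\alpha). \tag{19}$$

In what follows, $C$ does not depend on $T$, on $\alpha$ or on the point. By (19), $|s|\le C$. By (14), there is $\beta\in K$ with

$$|F(x)-\Phi(\beta)|\le CS^N\le Ca/T. \tag{20}$$

The first coordinate of (18) gives $1\ge\alpha_1\ge a-Ca/T-C/T$. For large $T$ it follows that $a\le2$ and $S\le1$. Consequently

$$\big|\alpha-\operatorname{arc}(\beta,\xi(\beta);a)\big|\le CS^N+CT^{-1}|s|^{2N}.$$

Now use the Hölder property with $N\kappa\ge1$, then (2) at the point $\beta$, and $a\ge TS$. We obtain

$$V(\alpha)\le V(\beta)-\mu_0(TS)^{1/3}+CS+CT^{-\kappa}|s|^2. \tag{21}$$

On the other hand, (20) gives $|z-\sqrt{V(\beta)}|\le C\sqrt S$. Together with (15), this yields

$$\|x\|^2+z^2\ge\rho^2+V(\beta)-CS^{1/3}. \tag{22}$$

From (19), (21) and (22),

$$(\mu_0T^{1/3}-C)\,S^{1/3}+(1-CT^{-\kappa})\,|s|^2\le0 .$$

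Fix $T$ so large that both coefficients are positive. Then $S=0$ and $s=0$. Thus $x\in Z$, $F^1(x)=\alpha$ and $z=F^3(x)$, that is, $(x,z,s)=x_\alpha$. $\square$

**Remark.** Adding $p-2$ new variables, each fixed by a new linear constraint, gives an exceptional set of positive measure for every $p\ge2$. Sard's theorem applies to the restriction of $g$ to every finite dimensional subspace. So each such restriction of (12) has a null exceptional set, although (12) does not.

## 4 An isoperimetric problem without multipliers

Let us turn to the problem

$$\min\ f(u):=\int_0^1\big[u'(t)^2+W(t,u(t))\big]\,dt,\quad\text{s.t.}\quad g(u):=\int_0^1G(t,u(t))\,dt=\alpha, \tag{23}$$

for a scalar function $u\in H^1_0(0,1)$. Here regularity means that the Euler equation $2u''=W_u-\langle\lambda,G_u\rangle$ holds for some $\lambda$.

**Theorem 4.1.** For every $\varepsilon\in(0,1)$ there exist $C^\infty$ functions $W:[0,1]\times\mathbb R\to\mathbb R$ and $G:[0,1]\times\mathbb R\to\mathbb R^2$, bounded together with each of their derivatives, and a Borel set $K\subset(0,1)^2$ with $|K|>1-\varepsilon$, such that for every $\alpha\in K$ problem (23) has exactly one solution. This solution is of class $C^\infty$ and is not regular.

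The solution will record the binary digits of $\alpha$ by choosing between two branches on each of infinitely many intervals. Such choices also occur for the singular curves of Wang and Zelenko [16]. Our task is to make the resulting curves global minimizers. The arcs of Section 2 are replaced by a staircase, whose steps are alternately horizontal and vertical.

**Proof.** There are three parts.

**(A) The data.** Fix a smooth function $h:(0,1)\to[0,1]$ with compact support, equal to $1$ on $[1/3,2/3]$, such that $\{h>0\}$ is an interval. Let $h_i$ be its affine transplant to $I_i:=(1/(i+1),1/i)$, $i\ge1$. Let $\beta_i\ge0$ be the transplant of a fixed smooth bump, supported in the middle third of $I_i$ and normalized to have integral $1$. Put

$$\rho_i:=\exp(-i^{1/4}),\qquad\eta:=\sum_i\rho_ih_i\in C^\infty[0,1],\qquad C_0:=2\max|\eta''| .$$

For $u\in H^1_0$ write $\Delta:=|u^2-\eta^2|$ and $\Delta^*:=\max\Delta$. If $\int u'^2\le\int\eta'^2+1$, then $\Delta$ is $\frac12$-Hölder with a constant depending only on $\eta$. Since $\Delta(0)=0$, there is $c>0$, depending only on $\eta$, such that for these $u$

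$$|\{\Delta\ge\Delta^*/2\}|\ge c\,(\Delta^*)^2. \tag{24}$$

For a large integer $\sigma_0$, set $\sigma_k:=12^k\sigma_0$, $s_k:=e^{-\sigma_k}$ and $n_k:=\sigma_k^3$. Further, set

$$b_1:=\frac1{cs_1^2},\qquad b_k:=\varepsilon\,2^{-n_k-k-1},\qquad\omega_k:=s_{k-1}^{1/4}\qquad(k\ge2).$$

Since $s_{k+1}=s_k^{12}$, we can choose $\sigma_0$ so that, for every $k\ge1$,

$$s_k\le s_{k-1}/4,\qquad\sum_{j>k}\omega_j\le2s_k^{1/4}\le1,\qquad\rho_i^2\ge2s_{k-1}\ \text{ for }i\le2n_{k+1}, \tag{25}$$

$$\varepsilon\,2^{-k-2}\omega_{k+1}\ge(3C_0+1)\sqrt{s_k},\qquad\frac c4\,s_k^{5/2}>(C_0+2)\,s_k^3 . \tag{26}$$

Choose smooth functions $\varphi,\chi:\mathbb R\to[0,1]$ as follows: $\varphi=0$ on $(-\infty,-1/2]$ and $\varphi=1$ on $[1/2,\infty)$; $\chi$ is even, $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. For $q\in\{1,2\}$ and $n\ge1$, put

$$B_{q,n}(t,u):=\beta_i(t)\,\varphi(u/\rho_i),\qquad i=2n-2+q .$$

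Let $q(k):=1$ for odd $k$ and $q(k):=2$ for even $k$. Define

$$G_q:=\sum_{n\ge1}2^{-n}B_{q,n}+\sum_{k\ge1,\ q(k)=q}b_k\,\chi\Big(\frac{u^2-\eta^2}{s_k}\Big),\qquad W:=-\sum_{k\ge2}\omega_k\sum_{n>n_k}2^{n_k-n}B_{q(k),n}.$$

These series converge in every $C^j$ norm. Indeed, the norm of $B_{q,n}$ is at most $\exp(C_jn^{1/4})$. So the inner sum in $W$ has norm $O(\exp(C_j\sigma_k^{3/4}))$, whereas $\omega_k=\exp(-\sigma_k/48)$. The factor containing $\chi$ has norm $O(e^{j\sigma_k})$, whereas $b_k\le2^{-\sigma_k^3}$ for $k\ge2$.

Finally, let

$$K:=\big\{\alpha\in(0,1)^2:\ \{2^{n_k}\alpha_{q(k)}\}>\varepsilon2^{-k}\ \text{ for all }k\ge2\big\}.$$

Then $|K|\ge1-\varepsilon/2$, and no coordinate of a point of $K$ is a dyadic rational.

**(B) The candidate.** For $u\in H^1_0$ we introduce the following numbers, all in $[0,1]$:

$$d_{q,n}:=\int_0^1B_{q,n}(t,u(t))\,dt,\qquad m_k:=\int_0^1\chi(\Delta/s_k)\,dt,\qquad T_k(u):=\sum_{n>n_k}2^{n_k-n}d_{q(k),n}.$$

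With this notation,

$$g_q(u)=\sum_n2^{-n}d_{q,n}+\sum_{q(k)=q}b_km_k,\qquad f(u)=\int_0^1u'^2-\sum_{k\ge2}\omega_kT_k(u). \tag{27}$$

Let $\alpha\in K$. Choose the signs in $\bar u:=\sum_i\pm\rho_ih_i$ so that $d_{q,n}$ is the $n$-th binary digit of $\alpha_q$. Then $\bar u$ is smooth and feasible, and $T_k(\bar u)=\{2^{n_k}\alpha_{q(k)}\}$. It is the only feasible function with $|u|=\eta$, because the binary expansions of $\alpha_1,\alpha_2$ are unique.

Along $\bar u$ we have $W_u=0$ and $G_u=0$, while $\bar u''\not\equiv0$. So the Euler equation fails for every $\lambda$.

**(C) Optimality.** Let $u$ be feasible with $f(u)\le f(\bar u)$. We have to show that $\Delta^*=0$.

By (25) and (27), $\int u'^2\le\int\eta'^2+1$, so (24) applies. If $\Delta^*\ge2s_1$, then $g_1(u)\ge b_1m_1\ge4$, which is impossible. Hence $\Delta^*<2s_1$.

Suppose that $\Delta^*>0$, and let $k\ge1$ be the first index with $\Delta^*>s_k/2$. Then

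$$m_j=0\ \text{ for }j<k,\qquad\Delta^*\le s_{k-1},\qquad m_{k+1}\ge cs_k^2/4, \tag{28}$$

where the last inequality follows from (24). For $i\le2n_{k+1}$, (25) and (28) give $u^2\ge\rho_i^2/2$ on the middle third of $I_i$. So $d_{q,n}\in\{0,1\}$ for all $n\le n_{k+1}$.

Let $2\le j\le k+1$. An index $l<j$ with $q(l)=q(j)$ satisfies $l<k$, and thus $m_l=0$. Multiplying the constraint $g_{q(j)}(u)=\alpha_{q(j)}$ by $2^{n_j}$, we find

$$T_j(u)\equiv T_j(\bar u)-\vartheta_j\pmod1,\qquad\vartheta_j:=2^{n_j}\sum_{l\ge j,\ q(l)=q(j)}b_lm_l .$$

We have $\varepsilon2^{-j-1}m_j\le\vartheta_j\le\varepsilon2^{-j}$. By the definition of $K$, the number $T_j(\bar u)-\vartheta_j$ lies in $(0,1)$. Since $T_j(u)\in[0,1]$, the congruence is an equality. Therefore

$$T_j(\bar u)-T_j(u)\ge\varepsilon\,2^{-j-1}m_j,\qquad2\le j\le k+1. \tag{29}$$

Next put $v:=|u|-\eta\in H^1_0$, so that $|v|\le\sqrt\Delta$. Then

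$$\int u'^2=\int(\eta'+v')^2\ge\int\eta'^2-2\int\eta''v\ge\int\bar u'^2-C_0\int\sqrt\Delta .$$

Splitting at the levels $s_k$ and $s_{k+1}$, we get

$$\int\sqrt\Delta\le\sqrt{\Delta^*}\,m_k+\sqrt{s_k}\,m_{k+1}+\sqrt{s_{k+1}} .$$

Combine these estimates with (27), (29) and $\sum_{j\ge k+2}\omega_j\le2s_k^3$. The first inequality of (26) then gives

$$f(u)-f(\bar u)\ge(3C_0+1)\sum_{j=2}^{k+1}\sqrt{s_{j-1}}\,m_j-C_0\sqrt{\Delta^*}\,m_k-C_0\sqrt{s_k}\,m_{k+1}-(C_0+2)s_k^3 .$$

If $k\ge2$, the term containing $\Delta^*$ is absorbed by the summand $j=k$. If $k=1$, we use $\sqrt{\Delta^*}\,m_1\le2\sqrt{s_1}\,m_2$. In both cases, by (28) and (26),

$$f(u)-f(\bar u)\ge\sqrt{s_k}\,m_{k+1}-(C_0+2)s_k^3>0 .$$

This contradiction shows that $|u|=\eta$, and hence $u=\bar u$. $\square$

## 5 Two conditions for generic regularity

We first show that Theorem 3.1 is impossible in degree two, however many constraints are allowed. In [10, Remark 3] the full Sard property is expected for quadratic maps with weakly continuous derivative on a Hilbert space. The next theorem concerns minimizers only, but needs no weak continuity.

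**Theorem 5.1.** Let $B$ be separable, $f$ of class $C^1$, and $g:B\to\mathbb R^p$ a polynomial of degree at most two. Then the exceptional set of (1) is covered by countably many Lipschitz images of subsets of $\mathbb R^{p-1}$. In particular, it is null.

**Proof.** Write $g(x+y)=g(x)+g'(x)y+Q(y)$, and let $Q(\cdot,\cdot)$ be the associated symmetric bilinear map. The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

**(A)** Let $\bar x$ be a local solution which is not regular. We claim that, for some $\lambda\ne0$,

$$\langle\lambda,g'(\bar x)\rangle=0\quad\text{and}\quad\langle\lambda,Q\rangle\text{ has finite index}. \tag{30}$$

This is a weak form of the index conditions of Agrachev–Sarychev [2] and Arutyunov [3]. We prove it by means of Bárány's theorem [4]: if a vector of $\mathbb R^r$ lies in the convex cone generated by each of $r$ sets, then it lies in the convex cone generated by $r$ vectors, one from each set.

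Since $\bar x$ is not regular, there is $h$ with $g'(\bar x)h=0$ and $f'(\bar x)h<0$. Moreover $Y:=\mathbb R^p/g'(\bar x)B$ has dimension $r\ge1$. Let $\pi:\mathbb R^p\to Y$ be the quotient map. Fix a basis $z_1,\dots,z_r$ of $Y$, and put $z_0:=-z_1-\dots-z_r$.

Suppose the claim is false. Then, for every subspace $E$ of finite codimension, no nonzero functional on $Y$ is nonnegative on $\pi Q(E)$. So $E$ has a finite subset whose image under $\pi Q$ generates $Y$ as a convex cone. Choose successively $r(r+1)$ such finite sets inside

$$\{y:\ g'(\bar x)y=0,\ f'(\bar x)y=0,\ Q(h,y)=0\},$$

each of them $Q$-orthogonal to the preceding ones. Apply Bárány's theorem to each $z_j$, using a separate group of $r$ sets. Adding the selected vectors, multiplied by the square roots of their coefficients, we obtain mutually $Q$-orthogonal vectors $y_0,\dots,y_r$ with $\pi Q(y_j)=z_j$.

Put $y(\tau):=h+\sum_j\tau_jy_j$. Let $w$ range over a finite dimensional subspace which $g'(\bar x)$ maps onto $g'(\bar x)B$. We have

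$$t^{-2}\big[g(\bar x+ty(\tau)+t^2w)-g(\bar x)\big]=g'(\bar x)w+Q(y(\tau))+2tQ(y(\tau),w)+t^2Q(w),$$

and $\pi Q(y(\tau))=\pi Q(h)+\sum_j\tau_j^2z_j$. So at $t=0$ the right-hand side has a zero $(\bar\tau,\bar w)$ with all $\bar\tau_j>0$, and its derivative in $(\tau,w)$ is onto there. The Implicit Function Theorem gives feasible points $\bar x+ty(\bar\tau)+o(t)$. For small $t>0$ they improve the objective, a contradiction.

**(B)** Consider all pairs $(x,\lambda)$ satisfying (30), normalized so that some coordinate of $\lambda$ is $\pm1$. A negative subspace of maximal dimension for $\langle\lambda,Q\rangle$ can be spanned by vectors from a fixed countable dense set. Hence the pairs fall into countably many classes, in each of which:

- the normalized coordinate, say $\lambda_1$, and its sign are fixed;
- $x$ and $\lambda$ are bounded;
- $\langle\lambda,Q\rangle$ is uniformly negative definite on a fixed subspace $E$ whose dimension equals the index.

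Let $(x,\lambda)$ and $(\tilde x,\tilde\lambda)$ belong to one class, and put $\alpha=g(x)$, $\tilde\alpha=g(\tilde x)$. Choose $w\in E$ so that $\tilde x+w-x$ is $\langle\lambda,Q\rangle$-orthogonal to $E$. By the maximality of $E$, the form is nonnegative on this vector. Therefore

$$\langle\lambda,\alpha\rangle\le\langle\lambda,g(\tilde x+w)\rangle=\langle\lambda,\tilde\alpha\rangle+\langle\lambda-\tilde\lambda,g'(\tilde x)w\rangle+\langle\lambda,Q(w)\rangle .$$

Maximizing over $w\in E$, and then exchanging the two pairs, we find a constant $C_1$ of the class such that

$$\langle\lambda,\alpha-\tilde\alpha\rangle\le C_1|\lambda-\tilde\lambda|^2,\qquad\langle\tilde\lambda,\tilde\alpha-\alpha\rangle\le C_1|\lambda-\tilde\lambda|^2. \tag{31}$$

Write $\lambda=(\lambda_1,\nu)$ and $\alpha=(\alpha_1,\alpha')$. Following Minty [12], put $z:=(2C_1+1)\nu-\alpha'\in\mathbb R^{p-1}$. Adding the inequalities (31) gives $\langle z-\tilde z,\nu-\tilde\nu\rangle\ge|\nu-\tilde\nu|^2$. So $\nu$, and with it $\alpha'$, is a Lipschitz function of $z$ on the class. By (31), the same holds for $\alpha_1$. $\square$

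The number of constraints in Theorems 3.1 and 4.1 cannot be lowered either. For completeness we record the reason, which is a reduction to Clarke's monotonicity argument [7]; compare the rank one case treated in [14].

**Proposition 5.1.** If $B$ is separable, $f$ and $g$ are of class $C^1$ and $p=1$, then the exceptional set of (1) is null.

**Proof.** At a local solution $\bar x$ which is not regular, $g'(\bar x)=0$ and $f'(\bar x)\ne0$. Taking $f$ as a local coordinate, we find a neighbourhood of $\bar x$ in which the set $\{f<f(\bar x)\}$ is connected and contains no feasible point. On this set $g-\alpha$ has constant sign. Assume that it is negative; the other case is symmetric.

Then $\bar x$ minimizes $f$ on $U\cap\{g\ge\alpha\}$, where $U\ni\bar x$ is a member of a fixed countable base and $f$ is bounded on $U$. The function $v_U(\beta):=\inf\{f(x):x\in U,\ g(x)\ge\beta\}$ is nondecreasing.

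Take $h$ with $f'(\bar x)h=-1$. For small $t>0$, the number $\beta_t:=g(\bar x+th)$ satisfies $0<\alpha-\beta_t=o(t)$ and $v_U(\beta_t)\le v_U(\alpha)-t/2$. So $v_U$ is finite at $\alpha$ and has no finite derivative there. By Lebesgue's theorem on monotone functions, for each $U$ such $\alpha$ form a null set. $\square$

## 6 Comparison with calmness, metric regularity and well-posedness

Let $\alpha\in K$, and let $\bar x$ be the solution given by Theorem 3.1 or Theorem 4.1. In both cases $g'(\bar x)=0$ and $f'(\bar x)\ne0$. The linearized image

$$\{(-f'(\bar x)h,\ g'(\bar x)h):\ h\in B\}$$

is therefore the whole axis of the objective, and it violates condition (16) of [13].

The problem is not calm at $\bar x$, since along a descent direction $f$ decreases to first order and $g$ does not change to first order. By Theorem 5.1 of [13], the local regularity condition for the image itself fails too. Metric regularity would imply calmness, as $f$ is locally Lipschitz, so it also fails. Thus the global Hölder metric regularity (13) cannot replace the Lipschitz one, even if a null set of right-hand sides is disregarded.

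Nevertheless, these problems are well-posed. Suppose that $g(x_j)\to\alpha$ and $\limsup f(x_j)\le f(\bar x)$. The sequence is bounded, and each of its weak cluster points is a solution. Hence $x_j$ converges weakly to $\bar x$. Since $f$ differs from the squared Hilbert norm by a weakly sequentially continuous function, the norms converge as well. So $x_j\to\bar x$ in norm.

Finally, $\varepsilon$ cannot be taken equal to zero in Theorem 3.1, even if $K$ is not required to be compact. The argument is the one used by Agrachev [1] for sub-Riemannian distances.

**Proposition 6.1.** Let $g:\ell^2\to\mathbb R^2$ be an approximable polynomial satisfying (13). Then (12) has a regular solution for all $\alpha$ in an open dense set.

**Proof.** By (13), the optimal value $v$ is finite and continuous. As above, if $\alpha_j\to\alpha$, any sequence of corresponding solutions has a subsequence which converges in norm to a solution for $\alpha$. Hence the least rank $r(\alpha)$ of $g'$ over the solutions is lower semicontinuous. So every nonempty open set contains a nonempty open set $\Omega$ on which $r$ is constant.

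Let $\alpha\in\Omega$, and let $\alpha_j$ minimize $v(\beta)+j|\beta-\alpha|^2$ over $\beta\in\mathbb R^2$. Then $\alpha_j\to\alpha$. Choose a solution $x_j$ for $\alpha_j$ at which $g'$ has rank $r(\alpha_j)$. It minimizes $\|x\|^2+j|g(x)-\alpha|^2$ without constraints, so it belongs to the range of $g'(x_j)^*$.

Along a subsequence, $x_j$ converges to a solution $x$ for $\alpha$. The rank of $g'(x)$ is at most $r(\alpha)$ by convergence, and at least $r(\alpha)$ by definition. The ranges of $g'(x_j)^*$ therefore converge to that of $g'(x)^*$, which must contain $x$. So $x$ is regular. $\square$

## 7 Further developments

The degree $D$ in Theorem 3.1 is very large, and we have not tried to reduce it. By Theorem 5.1 the least possible degree is at least three; we do not know its value. The proof of Theorem 4.1 depends on flat functions, and says nothing about analytic integrands, in one or several independent variables. The map (18) is not claimed to be the endpoint map of a control system. It does show that a proof of generic regularity for such maps must use more than polynomial structure, weak continuity and Hölder openness.
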